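# AnchorGrad: Adaptive Step Sizes Below the Online-Learning Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

We introduce AnchorGrad, a subgradient method that uses correlations between gradients to move the point toward which its iterates are regularized. It satisfies the main convergence bound proved for FlexGrad by Barros, Defazio and Guigues, with their unbounded factor $14(1+\rho_n)$ replaced by $\sqrt{7/3}<1.53$. The bound holds for every convex objective, weight sequence and iteration. A step costs one subgradient and $O(d)$ operations, and needs no horizon, Lipschitz constant or function value. The best constant previously known for any method is $2$, which is optimal in online learning. We prove that no continuous step-size rule of FlexGrad's form goes below $2$, and that no deterministic method goes below $5/4$ under the sole assumption our analysis uses. We also remove $\rho_n$ from the guarantee of FlexGrad itself.

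## 1 Introduction

Adaptive methods are valued because their guarantees depend on the gradients actually observed. Let $f:\mathbb R^d\to\mathbb R$ be convex with a minimizer $x_*$, and put $f_*=f(x_*)$ and $D=\|x_0-x_*\|$. Given weights $\lambda_k\ge0$ with $\lambda_0>0$, subgradients $g_k\in\partial f(x_k)$ and a number $\widehat D\ge D$, the standard adaptive guarantee is

$$
f(\hat x_n)-f_*\le C\,\widehat D\,\frac{\sqrt{\sum_{k=0}^n\lambda_k^2\|g_k\|^2}}{\sum_{k=0}^n\lambda_k},
\qquad
\hat x_n=\frac{\sum_{k=0}^n\lambda_kx_k}{\sum_{k=0}^n\lambda_k}. \tag{1}
$$

Barros et al. (2026, Theorem 1) prove (1) for FlexGrad with

$$
C=14(1+\rho_n),\qquad \rho_n=\max_{1\le k\le n}\frac{\lambda_k^2\|g_k\|^2}{\sum_{i<k}\lambda_i^2\|g_i\|^2}.
$$

A single large gradient can make $\rho_n$ arbitrarily large. The smallest constant we know of in the literature is $C=2$ (Grand-Clément et al., 2026), and no regret bound for arbitrary gradient sequences can improve it.

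We obtain $C=\sqrt{7/3}$. Our method keeps an *anchor*, whose distance to $x_*$ never increases, and queries at a displacement from it. Two mechanisms take it below $2$.

**Agreeing Gradients.** When the new descent direction agrees with the displacement, the anchor advances. The move is safe even if the gradient is tiny.

**Reversing Gradients.** When a large gradient opposes the displacement, the method keeps more of its history than AdaGrad would. This prevents an overshoot in the opposite direction.

Section 2 discusses earlier work, and Section 3 derives a simplified method with $C=\sqrt3$. Section 4 states the guarantees for AnchorGrad and FlexGrad, and Section 5 gives lower bounds. The appendix contains the proofs.

## 2 Related Work

Bounds of the form (1) originate with AdaGrad (Duchi et al., 2011; Streeter and McMahan, 2010). Its scalar version, projected onto the ball of radius $\widehat D$, gives $C=2\sqrt2$. Grand-Clément et al. (2026, Theorems 5.1 and 5.3) show that the Conic Blackwell Algorithm of Grand-Clément and Kroer (2021) gives $C=2$, and that this is optimal for online regret. Scale-free methods without projection (Orabona and Pál, 2018) carry an additional term involving the largest gradient.

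Smaller constants are known with more information or for weaker bounds. Polyak's step size gives $C=1$ when $f_*$ is known (Polyak, 1987). For $G$-Lipschitz objectives and a known horizon, the minimax error is $G\widehat D/\sqrt{n+1}$ (Drori and Teboulle, 2016), so $C\ge1$ is necessary. Dual averaging is asymptotically within a factor $\sqrt2$ of that error without a horizon (Nesterov, 2009), but this bound does not adapt to the observed gradient norms.

Our analysis rests on the inequality $\langle g_k,x_k-x_*\rangle\ge0$. Carmon and Hinder (2022) and Defazio and Mishchenko (2023) use this positivity to adapt to an unknown $D$. They tolerate a poor estimate of $D$ much better than our method does, but do not give (1) with a universal constant. Regret under the same inequality is studied as the cutting-plane game (Gollapudi et al., 2021), where the optimal horizon-independent regret for unit gradients is $\Theta(\sqrt d)$ (see Gupta et al., 2026). Our bounds are dimension-free.

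Two of our ingredients are standard. Dual averaging can be written as a gradient step mixed with a fixed initial point (Fang et al., 2022). Projection and reflection in a violated half-space come from the relaxation method (Agmon, 1954; Motzkin and Schoenberg, 1954). We apply the relaxation method to the mixing point.

## 3 Motivation

Throughout, write

$$
h_k=\lambda_kg_k,\qquad s_k=\sum_{i<k}h_i,\qquad v_k=\sum_{i<k}\|h_i\|^2,\qquad R_k=\sum_{i<k}\langle h_i,x_i-x_*\rangle,
$$

and $\Lambda_n=\sum_{k=0}^n\lambda_k$. Convexity g ives $f(\hat x_n)-f_*\le R_{n+1}/\Lambda_n$. When $h_k\ne0$, put

$$
p_k=-\frac{h_k}{\|h_k\|},\qquad \omega_k=\sqrt{\frac{v_k}{v_{k+1}}},\qquad t_k=\frac{\|h_k\|}{\sqrt{v_{k+1}}},
$$

so that $\omega_k^2+t_k^2=1$. We omit the index $k$ within a single step.

AdaGrad in dual-averaging form, $x_k=x_0-\eta s_k/\sqrt{v_k}$, is the recursion

$$
x_{k+1}=c+\omega(x_k-c)+\eta tp \tag{2}
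$$

with anchor $c=x_0$. For any anchor, set $e=(x_k-c)/\eta$ and $P_k=2\eta R_k/\sqrt{v_k}+\|x_k-x_*\|^2$. Expanding the square gives

$$
P_{k+1}=\omega P_k+(1-\omega)\Bigl[\|c-x_*\|^2+\eta^2\bigl(1+\omega(1-\|e\|^2)-2t\langle p,e\rangle\bigr)\Bigr].
$$

By Cauchy–Schwarz, the coefficient of $\eta^2$ in the bracket is at most $2+\|e\|^2$. Persistent gradients make $\|e\|$ large if the anchor is fixed.

Now project the anchor onto $\{x:\langle p,x-x_k\rangle\ge0\}$ before applying (2). This half-space contains $x_*$ and $x_k$, so neither $\|c-x_*\|$ nor $\|e\|$ increases. Afterwards $\langle p,e\rangle\le0$, and hence

$$
\|\omega e+tp\|^2\le\omega^2\|e\|^2+t^2 .
$$

By induction, $\|e\|\le1$ and $P_k\le D^2+3\eta^2$. Taking $\eta=\widehat D/\sqrt3$ proves (1) with $C=\sqrt3$.

The coefficient $3$ comes from a very large gradient with $p=-e$. AnchorGrad reduces the cost of this event by querying closer to the anchor. It pays for the shorter displacement by reflecting the anchor instead of projecting it.

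## 4 Convergence Theory

Define the damping factor

$$
\theta(X)=
\begin{cases}
7/8, & X\le 2/5,\\
3/4, & 2/5<X\le 7/12,\\
5/7, & X>7/12.
\end{cases}
$$

---

**Algorithm 1: AnchorGrad**

**Input:** $x_0\in\mathbb R^d$, weights $(\lambda_k)$, and $\widehat D>0$.

Set $\eta=\sqrt{3/7}\,\widehat D$, $\;c_0=y_0=x_0$ and $v_0=0$. For $k=0,\dots,n$:

1. Set $e_k=(y_k-c_k)/\eta$ and $\theta_k=\theta(\|e_k\|^2)$.
2. Query $g_k\in\partial f(x_k)$ at $x_k=c_k+\eta\theta_ke_k$, and set $v_{k+1}=v_k+\lambda_k^2\|g_k\|^2$.
3. If $\lambda_kg_k=0$, keep both $c$ and $y$ and go to the next $k$.
4. Set $\sigma_k=\langle p_k,e_k\rangle$. Let $\tau_k=\max\{\omega_k,2/5\}$ if $\sigma_k<-\sqrt{7/12}$, and $\tau_k=\omega_k$ otherwise.
5. Update
$$
c_{k+1}=c_k+2\eta\theta_k\omega_k\max\{\sigma_k,0\}\,p_k,\qquad
y_{k+1}=c_k+\eta(\tau_ke_k+t_kp_k).
$$

**Return** $\hat x_n$.

---

The iterates do not depend on $n$. Our main result needs no condition on the sizes of the gradients and allows any $\widehat D$.

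**Theorem 1.** *For every $\widehat D>0$ and $n\ge0$, Algorithm 1 satisfies*

$$
f(\hat x_n)-f_*\le\frac{R_{n+1}}{\Lambda_n}\le
\sqrt{\frac73}\;\frac{D^2+\widehat D^2}{2\widehat D}\;
\frac{\sqrt{\sum_{k=0}^n\lambda_k^2\|g_k\|^2}}{\sum_{k=0}^n\lambda_k}.
$$

*In particular, if $\widehat D\ge D$, then (1) holds with $C=\sqrt{7/3}$.*

The proof reduces to a one-step estimate that does not involve $f$.

**Lemma 1.** *Let $X=\|e\|^2\le1$, $\|p\|=1$, and $\omega,t\ge0$ with $\omega^2+t^2=1$. Define $\theta,\sigma,\tau$ as in Algorithm 1, and put*

$$
e^+=\tau e+\bigl(t-2\theta\omega\max\{\sigma,0\}\bigr)p .
$$

*Then $\|e^+\|\le1$ and*

$$
\Gamma:=t^2+2t(\tau-\theta)\sigma-\tau(1-\tau)X+\tfrac16\bigl(\|e^+\|^2-\tau X\bigr)\le\tfrac73(1-\tau).
$$

**Remark 1.** The bound on $R_{n+1}$ uses only

$$
\langle h_k,x_k-x_*\rangle\ge0\qquad\text{for all }k. \tag{3}
$$

It therefore covers any sequence of convex losses with a common minimizer. The weights may also depend on the observed gradients. For example, if no $g_k$ vanishes, the choice $\lambda_k=\|g_k\|^{-2}$ of Levy (2017) gives error at most $\sqrt{7/3}\,\widehat D\,(\sum_{k\le n}\|g_k\|^{-2})^{-1/2}$ when $\widehat D\ge D$.

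Positivity also improves the analysis of the unmodified FlexGrad method,

$$
x_{k+1}=x_0-\gamma_{k+1}s_{k+1},\qquad \gamma_{k+1}=\widehat D\,\|s_{k+1}\|/v_{k+1}. \tag{4}
$$

**Theorem 2.** *Suppose $g_0\neq0$. For every $\widehat D>0$ and $n\ge0$, FlexGrad satisfies $\|x_n-x_0\|\le\frac{25}4\max\{D,\widehat D\}$ and*

$$
f(\hat x_n)-f_*\le
\Bigl(9\max\{D,\widehat D\}+\tfrac23D^{3/2}\widehat D^{-1/2}\Bigr)\frac{\sqrt{v_{n+1}}}{\Lambda_n}.
$$

*In particular, if $\widehat D\ge D$, then (1) holds with $C=10$.*

For Lipschitz $f$ and $\lambda_k\asymp k^\alpha$ with $\alpha>-1/2$, we have $\sqrt{v_{n+1}}/\Lambda_n=O(n^{-1/2})$. Both methods therefore attain this rate without the restriction on gradient decay in Theorem 2 of Barros et al. (2026).

Their coordinate-wise variant applies (4) to each coordinate, with bounds $\vec D\ge|x_0-x_*|$. Positivity can fail in an individual coordinate, and here some dependence on irregularity is unavoidable.

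**Proposition 1.** *No finite $C$ makes (1), with $\widehat D=\|\vec D\|$, valid for coordinate-wise FlexGrad for all convex objectives on $\mathbb R^2$ and all weights.*

## 5 Lower Bounds

Changing the step-size formula in (4) cannot yield Theorem 1. The next result covers FlexGrad, dual-averaging AdaGrad and every other continuous rule based on the same two statistics.

**Theorem 3.** *Fix $\widehat D=1$ and a continuous $\gamma:[0,\infty)\times(0,\infty)\to[0,\infty)$. Suppose that the method*

$$
x_{k+1}=x_0-\gamma(\|s_{k+1}\|,v_{k+1})\,s_{k+1}
$$

*satisfies (1) for every convex Lipschitz $f$ on $\mathbb R$ with $D\le1$, and all subgradient choices, weights and $n$. Then $C\ge2$.*

Our second bound applies to all deterministic methods in the setting of Remark 1.

**Theorem 4.** *For each $C<5/4$ there is a dimension $d$ with the following property. Against any deterministic method choosing $x_k$ from $h_0,\dots,h_{k-1}$, there are vectors $h_0,\dots,h_n$ and a point $x_*$ in the unit ball such that (3) holds and $R_{n+1}>C\sqrt{v_{n+1}}$.*

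## 6 Conclusion

Moving the regularization center lowers the best known constant in (1) from $2$ to $\sqrt{7/3}$, at a cost per step of the same order as AdaGrad's. The exact optimum remains open. It lies in $[5/4,\sqrt{7/3}]$ for regret under (3), and in $[1,\sqrt{7/3}]$ for inequality (1) with a single objective. Our guarantees need exact subgradients, because noise can violate (3). We have not evaluated AnchorGrad experimentally.

## Appendix A: Proofs

We start with the one-step estimate. Its three cases correspond to agreement, moderate reversal and strong reversal.

**Proof of Lemma 1.**

*Case 1: $\sigma\ge0$.* Here $\tau=\omega$. Put $b=\omega\sigma$. Since $1/2\le\theta\le1$,

$$
\|e^+\|^2=\omega^2X+t^2-2(2\theta-1)tb-4\theta(1-\theta)b^2\le1 .
$$

Substituting this expression and using $(\omega-\theta)\sigma\le(1-\theta)b$ gives

$$
\Gamma\le\tfrac76\bigl[t^2-\omega(1-\omega)X\bigr]+\tfrac13\bigl[(7-8\theta)tb-2\theta(1-\theta)b^2\bigr]. \tag{5}
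$$

The damping factor satisfies

$$
(7-8\theta)^2\le14\,\theta(1-\theta)X .
$$

Indeed, for $\theta=7/8$, $3/4$ and $5/7$, this requires $X\ge0$, $X\ge8/21$ and $X\ge81/140$ respectively. These hold because $8/21<2/5$ and $81/140<7/12$.

Maximizing over $b$ therefore bounds the second term of (5) by

$$
\frac{(7-8\theta)^2t^2}{24\,\theta(1-\theta)}\le\frac7{12}Xt^2 .
$$

With $t^2=(1-\omega)(1+\omega)$, we conclude that

$$
\Gamma\le\tfrac76(1-\omega)\bigl[1+\omega+\tfrac12(1-\omega)X\bigr]\le\tfrac73(1-\omega).
$$

In the remaining cases, put $a=-\sigma\in(0,1]$ and $\mu=6\theta/7$. Then $a^2\le X$ and

$$
\|e^+\|^2=\tau^2X+t^2-2\tau ta,\qquad
\Gamma=\tfrac76\bigl[t^2+2ta(\mu-\tau)-\tau(1-\tau)X\bigr].
$$

To bound $\Gamma$, it suffices to show that

$$
H:=t^2-2(1-\tau)+2ta(\mu-\tau)-\tau(1-\tau)a^2\le0 .
$$

Whenever $\tau=\omega$, we have $\|e^+\|\le1$ and $t^2-2(1-\tau)=-(1-\tau)^2$. Thus $H\le0$ if $\tau=\omega\ge\mu$. If $\tau=\omega<\mu$, then $t\le1$ gives

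$$
H\le-(1-\tau)^2+2a(\mu-\tau)-\tau(1-\tau)a^2. \tag{6}
$$

*Case 2: $a^2\le7/12$.* Here $\tau=\omega$, so only (6) needs checking. In terms of $\zeta=1-\tau$, its right side is

$$
-(1-a^2)\zeta^2+a(2-a)\zeta-2a(1-\mu).
$$

This quadratic is nonpositive provided that

$$
a(2-a)^2\le8(1-\mu)(1-a^2).
$$

The left side is at most $32/27$. If $a^2\le2/5$, then $\mu\le3/4$ makes the right side at least $6/5$. Otherwise $X>2/5$, so $\mu\le9/14$ and the right side is at least $25/21$. Both numbers exceed $32/27$.

*Case 3: $a^2>7/12$.* Here $\mu=30/49$. If $\omega\ge2/5$, then $\tau=\omega$. For $\tau<\mu$, inequality (6) and $1/2<a^2\le1$ give

$$
H\le-(1-\tau)^2+2(\mu-\tau)-\frac{\tau(1-\tau)}2
=\frac{11}{49}-\frac{\tau+\tau^2}2\le\frac{11}{49}-\frac7{25}<0 .
$$

If $\omega<2/5$, then $\tau=2/5$ and $\mu-\tau=52/245$. Using $t\le1$ and maximizing over $a$,

$$
H\le-\frac15+\frac{104}{245}a-\frac6{25}a^2\le-\frac15+\frac{25}6\Bigl(\frac{52}{245}\Bigr)^2<0 .
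$$

In this subcase $t>9/10$ and $a>3/4$, so $\|e^+\|^2\le t^2+\tau(\tau-2ta)\le1$. ∎

We combine the lemma with a potential that tracks the regret, the distance to the solution and the displacement from the anchor.

**Proof of Theorem 1.** Define

$$
P_k=\frac{2\eta R_k}{\sqrt{v_k}}+\|y_k-x_*\|^2+\frac{\eta^2}6\|e_k\|^2,
$$

where the first term is $0$ if $v_k=0$. We prove by induction that

$$
\|e_k\|\le1,\qquad \|c_k-x_*\|\le D,\qquad P_k\le D^2+\widehat D^2. \tag{7}
$$

These hold at $k=0$, and a step with $h_k=0$ changes nothing. For any other step, $e_{k+1}$ is the vector $e^+$ of Lemma 1. This gives the first inequality.

Let $\Delta=\langle p,x_*-x_k\rangle$, which is nonnegative by (3). Then

$$
\langle p,x_*-c_k\rangle=\Delta+\eta\theta\sigma. \tag{8}
$$

The anchor moves only if $\sigma>0$. It then moves by $\nu p$, where $0\le\nu\le2\eta\theta\sigma$. Hence

$$
\|c_{k+1}-x_*\|^2=\|c_k-x_*\|^2-\nu(2\Delta+2\eta\theta\sigma-\nu)\le D^2 .
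$$

Next, write $y_{k+1}=\tau y_k+(1-\tau)c_k+\eta tp$. Expanding and using (8),

$$
\begin{aligned}
\|y_{k+1}-x_*\|^2={}&\tau\|y_k-x_*\|^2+(1-\tau)\|c_k-x_*\|^2-2\eta t\Delta\\
&+\eta^2\bigl[t^2+2t(\tau-\theta)\sigma-\tau(1-\tau)\|e_k\|^2\bigr].
\end{aligned}
$$

Since $R_k\ge0$ and $\omega\le\tau$, we also have

$$
\frac{R_{k+1}}{\sqrt{v_{k+1}}}=\omega\frac{R_k}{\sqrt{v_k}}+t\Delta\le\tau\frac{R_k}{\sqrt{v_k}}+t\Delta .
$$

The terms containing $\Delta$ cancel in $P_{k+1}$. By Lemma 1,

$$
P_{k+1}\le\tau P_k+(1-\tau)D^2+\eta^2\Gamma\le\tau P_k+(1-\tau)\bigl(D^2+\tfrac73\eta^2\bigr).
$$

As $\frac73\eta^2=\widehat D^2$, this proves (7). Consequently

$$
R_{n+1}\le\frac{D^2+\widehat D^2}{2\eta}\sqrt{v_{n+1}},
$$

and division by $\Lambda_n$ completes the proof. ∎

For FlexGrad we use the cubic quantity that is telescoped in Lemma 1 of Barros et al. (2026). Positivity first bounds the iterates, and that bound then controls the regret.

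**Proof of Theorem 2.** Translate and rescale so that $x_0=0$ and $\widehat D=1$. Put $K=\max\{1,D\}$ and

$$
r_k=\frac{\|s_k\|}{\sqrt{v_k}},\qquad \Phi_k=\frac{\|s_k\|^3}{3v_k},\qquad B_k=\Phi_k+\langle s_k,x_*\rangle,
$$

with $r_0=\Phi_0=0$. Then $\|x_k\|=r_k^2$ and

$$
B_k\ge\bigl(\tfrac13r_k^3-Dr_k\bigr)\sqrt{v_k}\ge-\tfrac23D^{3/2}\sqrt{v_k}. \tag{9}
$$

The Hessian of $\|s\|^3/3$ has norm $2\|s\|$. Taylor's formula with integral remainder gives

$$
\tfrac13\|s+h\|^3\le\tfrac13\|s\|^3+\|s\|\langle s,h\rangle+\|s\|\|h\|^2+\tfrac13\|h\|^3 .
$$

Apply this at a step with $h_k\ne0$ and divide by $v_{k+1}$:

$$
\Phi_{k+1}\le\omega^2\bigl(\Phi_k-\langle h_k,x_k\rangle\bigr)+t^2\bigl(\|s_k\|+\tfrac13\|h_k\|\bigr).
$$

Let $\ell_k=\langle h_k,x_k-x_*\rangle\ge0$ and $\delta_k=\sqrt{v_{k+1}}-\sqrt{v_k}$. We have $t^2\sqrt{v_{k+1}}=(1+\omega)\delta_k$ and

$$
\langle h_k,x_*\rangle-\omega^2\langle h_k,x_k\rangle
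=-\omega^2\ell_k+t^2\langle h_k,x_*\rangle
=-\ell_k+t^2\langle h_k,x_k\rangle .
$$

The last two expressions yield, respectively,

$$
B_{k+1}-B_k\le(1+\omega)\bigl[\omega(r_k-\tfrac13r_k^3)+t(\tfrac13+D)\bigr]\delta_k, \tag{10}
$$

$$
\ell_k+B_{k+1}-B_k\le(1+\omega)\bigl[\omega(r_k-\tfrac13r_k^3)+t(\tfrac13+r_k^2)\bigr]\delta_k. \tag{11}
$$

For $r\ge0$ we have $r-r^3/3\le2/3$. On the unit circle, $\omega+2t\le\sqrt5$ and $\omega^2+2\omega t\le(1+\sqrt5)/2$. The coefficient of $\delta_k$ in (10) is therefore at most

$$
\tfrac23K(1+\omega)(\omega+2t)\le2.6K .
$$

Summing (10) and using (9) gives $r_k^3/3-Kr_k\le2.6K$. If $r_k>\frac52\sqrt K$, the left side would exceed $\frac{65}{24}K^{3/2}>2.6K$. Hence $\|x_k\|=r_k^2\le\frac{25}4K$.

Now use $(1+\omega)t\le3\sqrt3/4<1.3$ in (11). If $r_k^2\le3$, the coefficient of $\delta_k$ is at most $\frac43+1.3\cdot\frac{10}3<9$. Otherwise $r_k-r_k^3/3<0$, and the coefficient is at most $1.3(\frac13+\frac{25}4K)<9K$. Summation and (9) give

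$$
R_{n+1}\le\bigl(9K+\tfrac23D^{3/2}\bigr)\sqrt{v_{n+1}} .
$$

Undoing the rescaling proves the theorem. ∎

In the coordinate-wise method, one coordinate can maintain positivity while another drifts away.

**Proof of Proposition 1.** Take $x_0=0$, $\vec D=(1,1)$, $\xi=1/\sqrt2$ and

$$
f(a,b)=\max\{|a-\xi|-\varepsilon b,\ \varepsilon b\},\qquad\varepsilon>0 .
$$

The minimum is $0$, attained at $(\xi,0)$. Use unit weights while the first branch is strictly larger. During this period $x_k=(a_k,k)$, where $a_k$ is the one-dimensional FlexGrad sequence for $|a-\xi|$.

That sequence does not depend on $\varepsilon$ and is bounded by Theorem 2. It is rational, so it never equals $\xi$. There is thus a first index $n$ with $|a_n-\xi|\le2\varepsilon n$, and $n\to\infty$ as $\varepsilon\to0$.

At this index $f(x_n)=\varepsilon n$, and we may take $g_n=(0,\varepsilon)$. Letting $\lambda_n\to\infty$ in (1) gives $n\le\sqrt2\,C$, which fails for small $\varepsilon$. ∎

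The obstruction for step-size rules is that one large gradient can reverse their displacement, after which small gradients must undo it.

**Proof of Theorem 3.** Take $x_0=0$, and write $z_k=-s_k$ and $\phi(z,v)=\gamma(|z|,v)z$. Then $x_k=\phi(z_k,v_k)$ for $k\ge1$. The function $\phi$ is odd in $z$ and nonpositive for $z\le0$.

Fix $u\in(0,1)$ and run the method on $|x-1|$ with unit weights. By (1), some iterate exceeds $u$. Let $x_m$ be the first.

The same $x_0,\dots,x_m$ arise for

$$
f(x)=\max\{u-x,\ M(x-u)\},\qquad M>0,
$$

with subgradient $-1$ at all $x\le u$. Fix $Z>0$ and set $\lambda_m=(Z+m)/M$. Then $z_{m+1}=-Z$ and $v_{m+1}=V:=m+(Z+m)^2$.

Give the following steps weight $2Z/N$. Up to the first later iterate exceeding $u$,

$$
x_{m+1+i}=\phi\bigl(-Z+2Zi/N,\ V+4Z^2i/N^2\bigr),\qquad 0\le i<N .
$$

Suppose first that $\phi(z,V)<u$ on $[0,Z]$. For large $N$, continuity keeps all these iterates below $u$. Since $f(x)\ge u-x$, inequality (1) at $n=m+N$ gives

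$$
C\sqrt{V+4Z^2/N}\ge\lambda_m(u-x_m)+\frac{2Z}N\sum_{i<N}(u-x_{m+1+i}).
$$

Let $M,N\to\infty$. By oddness,

$$
C\sqrt V\ge\int_{-Z}^Z\bigl(u-\phi(z,V)\bigr)\,dz=2uZ .
$$

Otherwise $\phi(z^*,V)\ge u$ for some $z^*\in(0,Z]$. The iterates are nonpositive while $z\le0$. The run therefore reaches an index $n$ with $z_n\le0$ and $|z_n+z^*|\le2Z/N$. Letting $\lambda_n\to\infty$ in (1) gives $C\ge u-x_n$, and then $N\to\infty$ gives $C\ge2u$.

In both cases $C\ge2uZ/\sqrt V$. Let $Z\to\infty$ and then $u\to1$. ∎

The last construction uses a fresh coordinate in each phase. A short step loses immediately, while a long step increases the regret carried into the next phase.

**Proof of Theorem 4.** Choose $\delta>0$ with $5/4-\delta/2>C$, and let $d=1+\lceil2/\delta^2\rceil$. Write $R(u)=\sum_k\langle h_k,x_k-u\rangle$ and $v=\sum_k\|h_k\|^2$ for the current sums.

Between phases, every $h_k$ will be supported on the coordinates already used and will satisfy $\langle h_k,x_k\rangle\ge0$. Every $u$ supported on unused coordinates then satisfies (3) and has $R(u)=R(0)$. To start, let $h_0$ be the first coordinate vector, signed so that $\langle h_0,x_0\rangle\ge0$.

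At the beginning of a phase, put $r=R(0)/\sqrt v\ge0$, and measure gradients in units for which $v=1/4$. When the method plays $x$, choose a signed unused coordinate vector $p$ with $\langle p,x\rangle\le0$. Return $h=-\frac{\sqrt3}2p$. Both $0$ and $p$ still satisfy (3), and now

$$
v=1,\qquad R(0)\ge\frac r2,\qquad R(p)\ge\frac{r+\sqrt3}2 .
$$

Let $x'$ be the next point played, and put $\beta=\langle p,x'\rangle$.

Suppose $\beta\le\frac{\sqrt3}2r+\delta$. Take $x_*=p$. If $\beta\le1$, return $h=-p/\sqrt3$ and stop. Condition (3) holds, and

$$
\frac{R(p)}{\sqrt v}\ge\frac{\sqrt3}2\Bigl(\frac{r+\sqrt3}2+\frac{1-\beta}{\sqrt3}\Bigr)
=\frac54+\frac12\Bigl(\frac{\sqrt3}2r-\beta\Bigr)>C .
$$

If $\beta>1$, stop before this round. The same lower bound holds, since the ratio is already at least $(r+\sqrt3)/2$.

Suppose instead that $\beta>\frac{\sqrt3}2r+\delta$. Return $h=\mu p$ with $\mu>0$, which restores the condition required between phases. Since

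$$
\sup_{\mu>0}\frac{(R(0)+\mu\beta)^2}{1+\mu^2}=R(0)^2+\beta^2>r^2+\delta^2,
$$

we can choose $\mu$ so that $r^2$ increases by at least $\delta^2$. If all $\lceil2/\delta^2\rceil$ phases end this way, the final ratio is at least $\sqrt2>C$, and we take $x_*=0$. ∎
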